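# Catalyst Bifurcation: a Short Proof from One Bilinear Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Catalyst pruning attaches an auxiliary scalar to each filter of a neural network and penalizes the product of their magnitudes. Its main guarantee, due to Jung and Lee, is that gradient descent moves the ratio of these magnitudes exponentially away from 1. The existing proof computes both partial derivatives of a rational multiplier and treats shrinkage and growth separately. In this paper, we observe that consecutive ratios satisfy a bilinear identity, from which the exponential rate follows by a single inequality. Growth then follows from shrinkage by exchanging the two magnitudes. The proof needs no auxiliary lemma and no calculus beyond the definition of the gradient step. It gives the full theorem with the original rate constant, and covers one more step of the trajectory.

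## 1 Introduction

Structured pruning compresses a neural network by deleting whole filters, so a useful regularizer should clearly separate the filters to delete from those to keep. The Catalyst regularizer of Jung and Lee [1] assigns a trainable scalar $D_{ii}$ to each filter $F_i$ and penalizes $\sum_i |D_{ii}|\,\|F_i\|_2$. The pruning decision compares $D_{ii}$ with $\|F_i\|_2$.

This rule rests on a bifurcation theorem [1, Theorem 3.4]. Under gradient descent on the penalty, the ratio $c=|D_{ii}|/\|F_i\|_2$ stays at 1 if it starts there. Otherwise it shrinks or grows exponentially until it reaches a threshold set by the learning rate.

The original proof solves for the multiplier $c_{t+1}/c_t$ and then bounds this quotient as a function of two variables. We avoid that analysis by clearing the denominator. With $\mu_t$ denoting the normalized learning rate, the update becomes

$$
c_t-c_{t+1}=\mu_t(1-c_tc_{t+1}),
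$$

and the right side can be bounded term by term. The resulting proof has three properties:

- **One estimate.** A single inequality gives both the monotonicity of the ratio and its exponential rate.
- **One regime.** The case $c_0>1$ is the case $c_0<1$ with the two magnitudes exchanged.
- **Full strength.** The proof allows any dimension, weight decay and varying learning rates. It gives the same explicit constant as the original proof, and this constant is optimal.

## 2 Related Works

### 2.1 Catalyst pruning

The theorems proved here are due to Jung and Lee [1]. Their Appendix E contains the only earlier proof of the bifurcation theorem that we know. We share its starting point, that a gradient step rescales each factor and so induces a scalar recurrence for the ratio. Our contribution is to replace the analysis that follows, including their Lemma E.1. A projective interpretation of the ratio is suggested in [1] and developed in [2], where the bifurcation supports a one-step importance score.

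### 2.2 Two-factor dynamics and Riccati equations

Comparing the norms of two factors is a standard tool for gradient dynamics. Du, Hu and Lee [3] show that gradient flow on homogeneous networks conserves differences of squared norms. Hofmann [4, Appendix D.1] diagonalizes a finite-step two-factor update using the sum and difference of the factors.

It is classical that the ratio of the coordinates of a planar linear system obeys a Riccati equation. Our bilinear identity is Kahan's discretization of $\dot c=c^2-1$, in which $c^2$ is replaced by $c_tc_{t+1}$; see [5]. We claim no novelty for this form of the recurrence, only for its use in the estimate. No result from these works is needed in our proofs.

## 3 Theoretical Aspects

Section 3.1 fixes the notation. Section 3.2 recalls the algebraic motivation for the regularizer, and Section 3.3 states the main theorem. The two theorems are logically independent, and their complete proofs are in Appendices A and B.

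### 3.1 Problem Formulation: Catalyst regularization

**Definition 3.1.** Let $W$ be a real matrix with rows $F_1,\dots,F_n$, and let $D$ be a real diagonal $n\times n$ matrix. We write

$$
\|DW\|_{2,1}=\sum_i|D_{ii}|\,\|F_i\|_2,\qquad \|D\|_1=\sum_i|D_{ii}|.
$$

The pruning-invariant set $X_{tgt}$ consists of the matrices $W$ with at least one zero row.

The regularizer is a sum over filters, so its dynamics can be studied for one pair $(d,M)=(D_{ii},F_i)$ at a time.

**Definition 3.2.** Let $d_0\in\mathbb R$ and $M_0\in\mathbb R^N$ be nonzero. As in [1], gradient descent on $\|dM\|_2$ with weight decay $\alpha<1$ and learning rates $\lambda_t>0$ is

$$
\begin{aligned}
d_{t+1}&=(1-\alpha)d_t-\lambda_t\|M_t\|_2\,\frac{d_t}{|d_t|},\\
M_{t+1}&=(1-\alpha)M_t-\lambda_t|d_t|\,\frac{M_t}{\|M_t\|_2}.
\end{aligned}
\tag{1}
$$

The step is defined whenever $d_t$ and $M_t$ are nonzero. We set

$$
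c_t=\frac{|d_t|}{\|M_t\|_2},\qquad \mu_t=\frac{\lambda_t}{1-\alpha}.
$$

### 3.2 Equation of lossless pruning

The regularizer measures how far $W$ is from having a removable filter.

**Theorem 3.3** ([1, Theorem 3.3]). *Let $\epsilon,\kappa>0$.*

1. *$W\in X_{tgt}$ if and only if $DW=0$ for some diagonal $D\neq0$.*
2. *The Euclidean distance from $W$ to $X_{tgt}$ is less than $\epsilon$ if and only if some diagonal $D$ satisfies $\|DW\|_{2,1}<\kappa\epsilon$ and $\|D\|_1>\kappa$.*

We include this result for completeness. Appendix A condenses the averaging argument of [1] so that it gives both parts together.

### 3.3 Bifurcation behavior

**Theorem 3.4** (Bifurcation; [1, Theorem 3.4]). *Suppose that, for all $t$,*

$$
0<\lambda_*\le\lambda_t<(1-\alpha)\min(c_0,1/c_0).
\tag{2}
$$

*Put*

$$
\mu_*=\frac{\lambda_*}{1-\alpha},\qquad k=\frac{1-\mu_*/c_0}{1-\mu_*c_0}.
$$

1. *If $c_0=1$, then $c_t=1$ for every $t$.*
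2. *If $c_0<1$, then $0<k<1$. The first time $T$ with $c_T\le\mu_T$ is finite, and $c_{t+1}\le kc_t$ for all $t<T$.*
3. *If $c_0>1$, then $k>1$. The first time $T$ with $c_T\ge1/\mu_T$ is finite, and $c_{t+1}\ge kc_t$ for all $t<T$.*

*Outline of proof.* The update treats $|d_t|$ and $\|M_t\|_2$ symmetrically, which gives part 1 and reduces part 3 to part 2. In part 2, as long as $\mu_t<c_t\le c_0$,

$$
c_t-c_{t+1}=\mu_t(1-c_tc_{t+1})\ge\mu_*\Big(\frac{c_t}{c_0}-c_0c_{t+1}\Big).
$$

This rearranges to $c_{t+1}\le kc_t$. Appendix B gives every step.

Theorem 3.4 contains the statement in [1]. That statement takes $\lambda_*=\inf_t\lambda_t$, assumes $\alpha\ll1$, has $\ll$ in the upper bound of (2), and asserts the rate for $t<T-1$.

## 4 Comparison and Validation

### 4.1 Proof comparison

The table lists what each proof requires once the gradient step has been written down.

| | Proof in [1] | This paper |
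|---|---|---|
| Auxiliary lemma | Monotonicity of a rational function $f$ of two variables | None |
| Computation | Two partial derivatives, a completed square and a sign analysis | Clearing one denominator |
| Monotonicity and rate | Established in succession | Given by the same inequality |
| Case $c_0>1$ | Argued separately | Exchange of variables |
| Rate constant | $f(c_0,\lambda_*)$, which equals $k$ | $k$ |

### 4.2 Sharpness of the rate

If $c_0\ne1$ and $\lambda_0=\lambda_*$, the inequality in the proof is an equality at $t=0$, so $c_1=kc_0$. Hence no better constant depending only on $c_0$, $\alpha$ and $\lambda_*$ is possible in Theorem 3.4.

For example, $c_0=1/2$ and $\mu_t=\mu_*=1/10$ give $k=16/19$ and

$$
(c_0,\dots,c_5)=\Big(\frac12,\ \frac8{19},\ \frac{61}{182},\ \frac{428}{1759},\ \frac{2521}{17162},\ \frac{8048}{169099}\Big).
$$

Here $T=5$, and the successive quotients are approximately $0.842$, $0.796$, $0.726$, $0.604$ and $0.324$.

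## 5 Discussion

The recurrence can also be solved exactly, although the proof does not need this. For $c_0<1$ and $t<T$, equation (B2) below is the subtraction formula for $\tanh$. Therefore

$$
\operatorname{artanh}c_t=\operatorname{artanh}c_0-\sum_{s<t}\operatorname{artanh}\mu_s\qquad(t\le T).
$$

This is the sum-and-difference diagonalization mentioned in Section 2.2, written in terms of the ratio. For constant $\mu_t=\mu$ it gives $T=\lceil\operatorname{artanh}c_0/\operatorname{artanh}\mu\rceil-1$, in agreement with the example above.

Like the original theorem, Theorem 3.4 concerns descent on the regularizer alone, with a common weight decay and no momentum. It does not describe how a task loss moves a filter off the boundary $c=1$.

## 6 Conclusion

The Catalyst bifurcation theorem follows from the symmetry between the two magnitudes and one bilinear identity between consecutive ratios. These facts replace the derivative analysis of the original proof and give its optimal rate constant at every step up to the threshold.

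## A Proof of Theorem 3.3

The distance from $W$ to $X_{tgt}$ is $m=\min_i\|F_i\|_2$. For every diagonal $D$,

$$
\|DW\|_{2,1}\ge m\|D\|_1,
$$

with equality when $D$ is supported at the index of a shortest row. Thus $m=0$ exactly when $DW=0$ for some $D\neq0$, which is part 1.

If $D$ is as in part 2, then $m\kappa\le\|DW\|_{2,1}<\kappa\epsilon$, so $m<\epsilon$. Conversely, if $m<\epsilon$, choose $s>\kappa$ with $sm<\kappa\epsilon$. The matrix $D$ whose only nonzero entry is $s$, at the index of a shortest row, satisfies both inequalities. $\square$

## B Proof of Theorem 3.4

Put $x_t=|d_t|$ and $y_t=\|M_t\|_2$. Whenever both are positive, taking norms in (1) gives

$$
x_{t+1}=(1-\alpha)\,|x_t-\mu_ty_t|,\qquad y_{t+1}=(1-\alpha)\,|y_t-\mu_tx_t|.
\tag{B1}
$$

Assumption (2) says that $0<\mu_*\le\mu_t<\min(c_0,1/c_0)$.

**Part 1.** If $x_t=y_t>0$, then $x_{t+1}=y_{t+1}>0$ because $\mu_t<1$. Hence $c_t=1$ for all $t$.

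**Part 2.** Since $0<\mu_*<c_0<1$, we have $0<k<1$. Allow $T=\infty$ for now. Let $t<T$, and assume inductively that $x_t,y_t>0$ and $c_t\le c_0$, as holds at $t=0$. Write $c,c',\mu$ for $c_t,c_{t+1},\mu_t$.

Since $\mu<c<1$, we have $0<c-\mu<1-\mu c$. So (B1) gives $x_{t+1},y_{t+1}>0$ and

$$
c'=\frac{c-\mu}{1-\mu c}\in(0,1).
\tag{B2}
$$

Clear the denominator, then use $\mu\ge\mu_*$ and $c\le c_0$ in turn:

$$
c-c'=\mu(1-cc')\ \ge\ \mu_*(1-cc')\ \ge\ \mu_*\Big(\frac c{c_0}-c_0c'\Big).
$$

Collecting terms gives $(1-\mu_*c_0)\,c'\le(1-\mu_*/c_0)\,c$, that is, $c'\le kc$. In particular $c'\le c_0$, which completes the induction. Finally, $\mu_*<c_t\le k^tc_0$ for all $t<T$, so $T$ is finite.

**Part 3.** Part 2 used only (B1) and (2), and both are unchanged when $x$ and $y$ are exchanged. The exchange replaces $c_t$ by $1/c_t$ and $k$ by $1/k$. So $k>1$, the first time $T$ with $1/c_T\le\mu_T$ is finite, and $1/c_{t+1}\le1/(kc_t)$ for all $t<T$. Taking reciprocals proves the claim. $\square$
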